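# Exchangeability and Instability: Limits of the One-Inclusion Density Bound in VC-Dimension Two and Above

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rubinstein, Bartlett and Rubinstein proved that a class of VC-dimension $d$ in the $n$-cube has one-inclusion density at most $D_n^d=n\binom{n-1}{\le d-1}/\binom{n}{\le d}$, with equality only for maximum classes. They deduced a mistake bound of $D_n^d/n$ for randomized prediction. We examine how far these results can be sharpened. Our first result is that the mistake bound has no matching lower bound. For every $d\ge2$ and $n\ge d+16$ there is a $\gamma>0$ such that every class of VC-dimension at most $d$ has a randomized strategy with expected risk at most $D_n^d/n-\gamma$, given $n-1$ noiseless i.i.d. examples. The gain $\gamma$ depends only on $n$ and $d$, but is not explicit. For these $n$ and $d$, the randomized one-inclusion strategy therefore fails to be minimax on every infinite maximum class. Our second result is an example showing that the equality case has no stable version. For fixed $d\ge2$ and $n\to\infty$, we construct classes of VC-dimension $d$ that meet Sauer's bound asymptotically and have density $D_n^d-O(n^{-3/2})$, yet share a polynomially small fraction of their concepts with any maximum class of dimension $d$.

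*Key words:* one-inclusion mistake bounds, minimax risk, maximum classes, exchangeability, stability

## 1. Introduction

In [14] Rubinstein, Bartlett and Rubinstein sharpened the $d/n$ mistake bound of Haussler, Littlestone and Warmuth [9] to $D_n^d/n$. For fixed $d$ this equals $d/n-d/n^2+O(n^{-3})$. Their bound is exactly optimal in the transductive model, where an adversary chooses $n$ points and the label of a random one is withheld, because every maximum class has density $D_n^d$. In the prediction model, however, the adversary chooses only a target and a distribution, and the points are drawn independently.

Li, Long and Srinivasan [12] showed that this weaker adversary still forces the leading term $d/n$. For individual classes, the optimal errors in the two models agree up to a constant factor [2,4]. Aden-Ali *et al.* [1] proved that some one-inclusion strategies have suboptimal high-probability behavior, which leaves their expected risk unaffected. To our knowledge, no bound below $D_n^d/n$ was known to hold for all classes of VC-dimension $d$.

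We show that independence can be exploited whenever $d\ge2$ and $n\ge d+16$ (Theorem 13). After the background in Section 2, we prove in Section 3 that an adversary matching the bound would have to make the target exactly uniform over a maximum class. Section 4 shows that this is impossible. The reason is a form of the inspection paradox [5]: a gap between random points is unusually long if it is known to contain a fixed landmark. We identify configurations in which a few sample points act as such a landmark, and prove that the adversary cannot avoid them.

Three ingredients of this argument are borrowed. Weighted density bounds go back to Haussler [8]. Maximum classes defined by a single forbidden word on an ordered set appear in work of Johnson [10]. The use of squares to constrain the frequencies of sampled configurations is the method of Razborov's flag algebras [13].

Section 5 turns to the equality case of the density bound. Classes of VC-dimension $d$ need not embed in maximum classes of the same dimension [6], or even of much larger dimension [15,3]. One might still expect a nearly extremal class to lie mostly inside a maximum class. Theorem 16 refutes this for every $d\ge2$, even for classes whose density matches the first two terms of $D_n^d$.

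## 2. Definitions & background

A *class* on a finite set $I$ of coordinates is a non-empty $V\subseteq\{0,1\}^I$. Its projection on $J\subseteq I$ is $\Pi_J(V)$, and its translate by $\boldsymbol v$ modulo 2 is $V\oplus\boldsymbol v$. We write $\boldsymbol e_J$ for the indicator vector of $J$, and abbreviate $\boldsymbol e_{\{i\}}$, $J\cup\{i\}$ and $J\setminus\{i\}$ to $\boldsymbol e_i$, $J+i$ and $J-i$. Let $[n]=\{1,\dots,n\}$ and $\binom n{\le d}=\sum_{i\le d}\binom ni$.

The one-inclusion graph of $V$ has as its edge-set $E(V)$ the pairs at Hamming distance 1. Its density is $\operatorname{dens}(V)=|E(V)|/|V|$.

### 2.1. The prediction model and the one-inclusion strategy

For $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ and $\boldsymbol x\in\mathcal X^n$, let $\Pi_{\boldsymbol x}(\mathcal F)\subseteq\{0,1\}^n$ be the set of labelings of $\boldsymbol x$ by $\mathcal F$. We assume that concepts and the map $\boldsymbol x\mapsto\Pi_{\boldsymbol x}(\mathcal F)$ are measurable. This is automatic on countable domains.

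**Definition 1 (Worst-case expected risk)** *A randomized strategy $Q$ receives $X_1,\dots,X_n$, drawn i.i.d. from $P$, together with $f(X_1),\dots,f(X_{n-1})$, and predicts $f(X_n)$. The supremum of its error probability over $P$ and $f\in\mathcal F$ is denoted $\hat M_{Q,\mathcal F}(n)$.*

The randomized one-inclusion strategy $Q_{\mathcal Grand}$ places a distribution on the two ends of each edge of $\Pi_{\boldsymbol x}(\mathcal F)$, without regard to the order of the points. The *load* of a vertex is the total probability that its edges give to their other ends. The distributions are chosen to minimize the largest load. When the training labels are consistent with both ends of an edge, the strategy predicts by sampling an end.

A class on $I$ is *$d$-maximum* if it has VC-dimension at most $d$ and $\binom{|I|}{\le d}$ members, the most that Sauer's Lemma allows. The following combines Lemma 22 and Theorems 24 and 25 of [14].

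**Theorem 2 (Density and mistake bounds [14])** *Let $1\le d\le n$. If $V\subseteq\{0,1\}^n$ has $\mathrm{VC}(V)\le d$, then $\operatorname{dens}(V)\le D_n^d$, with equality only if $V$ is $d$-maximum. If $\mathrm{VC}(\mathcal F)\le d$, then all loads of $Q_{\mathcal Grand}$ are at most $D_n^d$, and $\hat M_{Q_{\mathcal Grand},\mathcal F}(n)\le D_n^d/n$.*

### 2.2. Maximum classes

A *$J$-cube* of $V$ is a subcube contained in $V$ whose free coordinates are $J$. The *reduction* $V^J\subseteq\{0,1\}^{I\setminus J}$ is the set of positions of the $J$-cubes.

**Lemma 3 (Structure of maximum classes [6,7,11])** *Let $V$ be $d$-maximum on $I$.*

*(i) Every projection of $V$ is $d$-maximum, and $V^J$ is $(d-|J|)$-maximum for $|J|\le d$.*

*(ii) Any two members of $V$ are joined by a path in $V$ whose length is their Hamming distance.*

*(iii) If $|I|>d$, the complement of $V$ is $(|I|-d-1)$-maximum.*

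On each set of $d+1$ coordinates, a $d$-maximum class $V$ omits exactly one pattern, called the *forbidden label*. By Sauer's Lemma, $V$ consists of all vectors that avoid its forbidden labels.

For $|J|=d$ there is exactly one $J$-cube. We write $V(J;i)$ for its value at the coordinate $i\notin J$. Then

$$V(J;i)=1-(\text{entry at } i \text{ of the forbidden label on } J+i). \tag{1}$$

So $V(J;i)$ depends only on $\Pi_{J+i}(V)$. We use this notation, and speak of the forbidden label on $J+i$, whenever that projection is $d$-maximum.

## 3. Exchangeable adversaries

Throughout Sections 3 and 4 we fix $d\ge2$ and $n\ge d+16$.

### 3.1. What a matching lower bound would require

We record a learning problem through its projections, translated so that the target is the origin.

**Definition 4 (Exchangeable and uniform classes)** *An* exchangeable class *is a family of random classes $R_I\subseteq\{0,1\}^I$, indexed by the finite sets $I\subset\mathbb N$, such that $\boldsymbol 0\in R_I$, $\mathrm{VC}(R_I)\le d$, and $\Pi_J(R_I)=R_J$ for $J\subseteq I$. Its law must be invariant under permutations of $\mathbb N$.*

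*It is* uniform *if $R_{[n]}$ is almost surely $d$-maximum and, for every class $U\subseteq\{0,1\}^n$, the* weight

$$\pi(U)=\Pr\left(R_{[n]}=U\oplus\boldsymbol u\right)$$

*does not depend on the choice of $\boldsymbol u\in U$.*

**Lemma 5 (Minimax reduction)** *If no uniform exchangeable class exists, then there is a $\gamma>0$ such that every $\mathcal F$ with $\mathrm{VC}(\mathcal F)\le d$ has a randomized strategy $Q$ with $\hat M_{Q,\mathcal F}(n)\le D_n^d/n-\gamma$.*

**Proof.** Let $\mathcal R$ be the set of classes in $\{0,1\}^n$ that contain $\boldsymbol0$ and have VC-dimension at most $d$. A *rule* is a function $g:\mathcal R\to[0,1]$ with $g(V)=0$ when $\boldsymbol e_n\notin V$, and $g(V)+g(V\oplus\boldsymbol e_n)=1$ otherwise.

A rule defines a strategy for every $\mathcal F$. Let $V=\Pi_{\boldsymbol x}(\mathcal F)$. If just one member of $V$ fits the training labels, follow it. If two members $\boldsymbol v,\boldsymbol v'$ fit, follow $\boldsymbol v'$ with probability $g(V\oplus\boldsymbol v)$ and $\boldsymbol v$ with probability $g(V\oplus\boldsymbol v')$. Projecting $\mathcal F$ on an i.i.d. sequence and translating by the target's labels gives an exchangeable class $R$. The strategy errs with probability $\mathbb E\,g(R_{[n]})$.

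The law of an exchangeable class is a sequence of distributions on finite sets, subject to linear conditions of consistency and symmetry. These laws form a compact convex set, and hence so do the possible laws of $R_{[n]}$. By the minimax theorem there are a rule $g^*$ and an exchangeable class $R^*$ with

$$\max_R\mathbb E\,g^*(R_{[n]})=\min_g\mathbb E\,g(R^*_{[n]})=:\rho .$$

It suffices to show that $\rho\ge D_n^d/n$ forces $R^*$ to be uniform.

Let $p(V)=\Pr(R^*_{[n]}=V)$. Minimizing over $g$, and then using symmetry among the coordinates, gives

$$n\rho=\frac12\sum_{V\in\mathcal R}\ \sum_{i:\,\boldsymbol e_i\in V}\min\{p(V),p(V\oplus\boldsymbol e_i)\}.$$

The map $(V,\boldsymbol v)\mapsto(V\oplus\boldsymbol v,\boldsymbol v)$ is an involution on pairs with $\boldsymbol v\in V\in\mathcal R$, and it preserves $|V|$. A sum over $\mathcal R$ is therefore unchanged if each term is averaged over the translates $V\oplus\boldsymbol v$ with $\boldsymbol v\in V$. Put $V_\theta=\{\boldsymbol v\in V:p(V\oplus\boldsymbol v)>\theta\}$. By Theorem 2,

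$$n\rho=\sum_{V\in\mathcal R}\frac1{|V|}\int_0^1|E(V_\theta)|\,d\theta\ \le\ D_n^d\sum_{V\in\mathcal R}\frac1{|V|}\int_0^1|V_\theta|\,d\theta=D_n^d .$$

If equality holds, then every non-empty $V_\theta$ is $d$-maximum, and so equals $V$ by Sauer's Lemma. Thus $p(V\oplus\boldsymbol v)$ is constant on $V$, and vanishes unless $V$ is $d$-maximum. ■

From here until Theorem 13 we suppose, for a contradiction, that $R$ is a uniform exchangeable class.

### 3.2. Copying coordinates

For a finite set $K$, the sequence $(R_{K+z})_{z\notin K}$ is exchangeable and takes finitely many values. By de Finetti's theorem it is i.i.d. conditionally on its limiting empirical distribution. We refer to this as *conditioning over $K$*.

**Definition 6 (Occurrence and copies)** *A class $V$ on $I$* occurs *if, after identifying $I$ with a set of integers, $R_I$ is a translate of $V$ with positive probability. Given a class $V$ on $K+x$, a coordinate $z$ of another class $U$ is a* copy of $x$ over $K$ *if $\Pi_{K+z}(U)=V$ when $z$ is identified with $x$.*

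Projections and translates of occurring classes occur. An occurring class extends to an occurring class on any larger set of coordinates. Consequently, occurring classes on at most $n$ coordinates are $d$-maximum.

**Lemma 7 (Bundles)** *Suppose that $V$ on $K+x$ occurs, and let $m\ge d+1$. There are an occurring class $U$ on $K\cup\{x_1,\dots,x_m\}$ and binary words $w_A$, for $A\subseteq K$ with $|A|\le d-1$, such that:*

*(i) every $x_i$ is a copy of $x$ over $K$;*

*(ii) the forbidden label on $A$ together with any $d+1-|A|$ copies reads $w_A$ on those copies, taken in order; and*

*(iii) every $w_A$ is a subsequence of $w_\emptyset$.*

We call $U$ a *bundle*. Shorter bundles are obtained by projection.

**Proof.** Choose $\boldsymbol v$ with $\Pr(R_{K+x}=V\oplus\boldsymbol v)=p>0$. By conditioning over $K$ and Jensen's inequality, the event $R_{K+z}=V\oplus\boldsymbol v$ holds for any $N$ given indices $z$ simultaneously with probability at least $p^N$. Take an outcome of positive probability, and translate it by $\boldsymbol v$ on $K$ and by $v_x$ on each of the $N$ indices. This gives $N$ copies of $x$. For large $N$, Ramsey's theorem, applied once for each $A$, leaves $m$ copies satisfying (ii).

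For (iii), let $|A|\le d-2$ and $f\in K\setminus A$. Let $X$ be a set of $d+1-|A|$ copies, and let $U'$ be the projection of $U$ on $(A+f)\cup X$. It has $d+2$ coordinates, so it is $d$-maximum. Its reduction $(U')^{A+f}$ is $(|X|-2)$-maximum on $X$, and all forbidden labels of this reduction equal $w_{A+f}$. The reduction does not contain $w_A$, so $w_A$ must display one of those labels. Hence $w_{A+f}$ is a subsequence of $w_A$, and (iii) follows by induction. ■

Let $|T|=d-1$. We say that coordinates $z,z'\notin T$ are *in series on $T$* if $U(T+z;z')\ne U(T+z';z)$. By (1), this means that the forbidden label on $T+z+z'$ reads $01$ or $10$ on $z,z'$.

**Lemma 8 (Two copies in series)** *Suppose that $V$ on $K+x$ occurs, with $|K|\le n-2$. For every $T\subseteq K$ of size $d-1$, some occurring class contains two copies of $x$ over $K$ that are in series on $T$.*

**Proof.** By extending $V$ we may assume that $|K|=n-2$. Let $\mathcal U$ be the set of occurring classes on $K+z+z'$ in which $z$ and $z'$ are copies of $x$. It is non-empty by Lemma 7. Suppose that $z,z'$ are in series on $T$ in none of its members.

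Fix $U_0\in\mathcal U$, and let $\boldsymbol u$ be the restriction to $T$ of its forbidden label on $T+z+z'$. Let $\boldsymbol c\in\{0,1\}^{K\setminus T}$ be the position of the $(T+x)$-cube of $V$. For $U\in\mathcal U$ put

$$\Delta(U)=\sum_{s,t\in\{0,1\}}(-1)^{s+t}\,\mathbf 1\left[(\boldsymbol u,\boldsymbol c,s,t)\in U\right].$$

Both the $(T+z)$-cube and the $(T+z')$-cube of $U$ lie over $\boldsymbol c$. Since $U(T+z;z')=U(T+z';z)$, between them they contain $(\boldsymbol u,\boldsymbol c,0,1)$ and $(\boldsymbol u,\boldsymbol c,1,0)$. So $\Delta(U)\le0$. The choice of $\boldsymbol u$ gives $\Delta(U_0)<0$.

Now condition over $K$, and let $\alpha_s$ be the conditional probability that $R_{K+z}=V\oplus(\boldsymbol u,\boldsymbol c,s)$. Then $\mathbb E[\alpha_s\alpha_t]$ is the probability that $R_{K+z+z'}\oplus(\boldsymbol u,\boldsymbol c,s,t)$ belongs to $\mathcal U$. By uniformity, this is the total weight of the members of $\mathcal U$ that contain $(\boldsymbol u,\boldsymbol c,s,t)$. Therefore

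$$0>\sum_{U\in\mathcal U}\pi(U)\Delta(U)=\mathbb E\left[(\alpha_0-\alpha_1)^2\right],$$

which is impossible. ■

**Lemma 9 (Bundles in series)** *If $d\le|K|\le n-4$, then the bundle of Lemma 7 can be chosen with $w_T\in\{01,10\}$ for every $T\subseteq K$ of size $d-1$.*

**Proof.** Call $x$ *interior on $T$* in a class $V'$ if $V'(T+f;x)$ takes both values as $f$ varies. In that case any two copies $z,z'$ of $x$ over the remaining coordinates of $V'$ are in series on $T$, in any occurring class. Indeed the $(T+f)$-cubes realize every pattern on $T$ together with $z=z'=0$, and also together with $z=z'=1$.

List the $(d-1)$-subsets of $K$ as $T_1,T_2,\dots$. We claim that for each $k$, the class $V$ has an occurring extension by at most two coordinates in which $x$ is interior on $T_1,\dots,T_k$. For $k=0$ take $V$ itself.

Suppose that $V'$ on $K'+x$ is such an extension for $k-1$. Lemma 8 gives an occurring class $U$ with copies $z,z'$ of $x$ over $K'$, in series on $T_k$. Pick $f\in K\setminus T_k$, and name the copies so that $U(T_k+z';z)\ne V(T_k+f;x)$. Then $z$ is interior on $T_1,\dots,T_k$.

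Take a bundle $x_1,x_2,x_3$ of copies of $z$ over $K'+z'$. For each $j\le k$ its word $w_{T_j}$ is $01$ or $10$. By (1), $x_2$ then has different values on the $(T_j+x_1)$-cube and the $(T_j+x_3)$-cube. Projecting on $K\cup\{x_1,x_2,x_3\}$ and renaming $x_2$ as $x$ proves the claim for $k$.

Finally apply Lemma 7 to the last extension, and discard the extra coordinates. ■

## 4. The mistake bound is not minimax

### 4.1. Obstructions to uniformity

The next definition describes a vertex with two edges whose directions are incompatible there. The incompatibility must follow from the way each direction separately relates to a set $K$ of other coordinates.

**Definition 10 (Obstructions)** *An* obstruction *is a $d$-maximum class $W$ on $K+z_1+z_2$, with $(d-1)$-sets $S_1,S_2\subseteq K$ and coordinates $x_i\in K\setminus(S_1\cup S_2)$ and $x_i'\in K\setminus S_i$, such that for $i=1,2$:*

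*(a) the $(S_i+z_i)$-cube contains $\boldsymbol0$;*

*(b) the $(S_i+x_i)$-cube has $z_i=1$ and $z_{3-i}=0$, while the $(S_i+x_i')$-cube has $z_1=z_2=0$; and*

*(c) no $d$-maximum class on $K+z_1+z_2$ that has the same projections as $W$ on $K+z_1$ and on $K+z_2$ contains $\boldsymbol e_{\{z_1,z_2\}}$.*

For $d=2$ one may picture a quadrilateral cell in an arrangement of lines $K$, with $z_1$ and $z_2$ cutting off opposite corners. When many random lines cut off each corner, the central piece receives probability from both sides.

**Lemma 11 (Obstructions do not occur)** *No obstruction with $|K|\le n-14$ occurs.*

**Proof.** Suppose that $W$ occurs. Replacing $x_1$ by several copies over all the other coordinates, and keeping one of them in the role of $x_1$, preserves (a)–(c). So we may assume that $|K|=n-14$.

Write $[n]=K\cup Z_1\cup Z_2$ with $|Z_1|=|Z_2|=7$, and let $W_i=\Pi_{K+z_i}(W)$. Let $\mathcal U$ be the set of occurring classes on $[n]$ in which every element of $Z_i$ is a copy of $z_i$ over $K$, for $i=1,2$. Two applications of Lemma 7 show that $\mathcal U$ is non-empty. Denote its total weight by $49\omega$, so that $\omega>0$.

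*Ordering the copies.* Let $U\in\mathcal U$. By Lemma 3 there is a path in $U^{S_i}$, from a point of the $(S_i+x_i')$-cube to a point of the $(S_i+x_i)$-cube, that changes each coordinate at most once. By (b), the path vanishes on $Z_{3-i}$ and switches each $z\in Z_i$ from 0 to 1. Order $Z_i$ by the times of these switches. The step that switches $z$ is the $(S_i+z)$-cube, which vanishes on $K\setminus S_i$ by (a). Hence

$$\text{the }(S_i+z)\text{-cube of }U\text{ contains }\boldsymbol e_Y,\text{ where }Y\text{ is the set of predecessors of }z\text{ in }Z_i. \tag{2}$$

In particular $U$ determines both orders. The set $\mathcal U$ and the weights are invariant under permutations of $Z_1$ and of $Z_2$, so all $(7!)^2$ pairs of orders carry equal weight.

*Moment identities.* Fix $p_1\in Z_1$ and $p_2\in Z_2$. For $z\notin K+p_1+p_2$ define the events

$$\begin{aligned}\mathcal A_i(z)&=\{R_{K+p_i}=W_i,\ \ R_{K+z}=W_i,\ \ R(S_i+p_i;z)=0\},\\ \mathcal B_i(z)&=\{R_{K+p_i}=W_i,\ \ R_{K+z}=W_i\oplus\boldsymbol e_z,\ \ R(S_i+p_i;z)=0\}.\end{aligned}$$

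Condition over $K+p_1+p_2$, and let $a_i$ and $b_i$ be their conditional probabilities.

Take $Y\subseteq Z_1-p_1$ of size $j$. Consider the event that $\mathcal B_1$ holds on $Y$, that $\mathcal A_1$ holds on the rest of $Z_1-p_1$, and that $\mathcal A_2$ holds on $Z_2-p_2$. By (2), up to a null set this says that $R_{[n]}\oplus\boldsymbol e_Y$ is a member $U$ of $\mathcal U$ in which $p_1$ has predecessor set $Y$ and $p_2$ comes first. Every such $U$ contains $\boldsymbol e_Y$, so by uniformity it contributes exactly $\pi(U)$ to the probability. The fraction of pairs of orders involved is $\frac{j!(6-j)!}{7!}\cdot\frac17$. Thus

$$\mathbb E\left[b_1^{\,j}a_1^{6-j}a_2^6\right]=\omega\Big/\binom6j,\qquad 0\le j\le6. \tag{3}$$

The same holds with the indices 1 and 2 exchanged.

If $\mathcal B_1(z)$ and $\mathcal B_2(z')$ both hold for distinct $z,z'$, then $R_{K+z+z'}\oplus\boldsymbol e_{\{z,z'\}}$ has projections $W_1,W_2$ and contains $\boldsymbol e_{\{z,z'\}}$. By (c) this has probability zero. So

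$$b_1b_2=0\quad\text{almost surely.} \tag{4}$$

*A square.* We use the identity

$$(4a^3-18a^2b+12ab^2-b^3)^2=16a^6-144a^5b+420a^4b^2-440a^3b^3+180a^2b^4-24ab^5+b^6 .$$

Substitute $(a,b)=(a_1,b_1)$, multiply by $a_2^6\,\mathbf 1[b_1>0]$, and take expectations. The indicator affects only the first term. By (3), the other terms sum to $(-24+28-22+12-4+1)\,\omega=-9\omega$. The same argument applies to the index 2, so

$$\mathbb E\left[a_1^6a_2^6\,\mathbf 1[b_i>0]\right]\ge\tfrac9{16}\,\omega\qquad\text{for } i=1,2.$$

By (4) these add up to give $\mathbb E[a_1^6a_2^6]\ge\frac98\omega$. This contradicts (3) with $j=0$. ■

The cubic in this proof is a homogeneous form of the Jacobi polynomial $P_3^{(1,0)}$, which classically bounds the mass that can sit at an endpoint in the moment problem for Lebesgue measure [16].

### 4.2. Obstructions cannot be avoided

**Lemma 12 (An obstruction occurs)** *Some obstruction with $|K|=d+2$ occurs.*

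**Proof.** Say that a word $w\in\{0,1\}^{d+1}$ *occurs* if some occurring class on $d+4$ ordered coordinates has $w$ as each of its forbidden labels. The word $w_\emptyset$ of any bundle of length $d+4$ occurs, so at least one word does. We split on the number of *runs*, meaning maximal constant stretches.

*Case 1: some occurring word has at least three runs.* Write it as $p\,\bar t\,t^r\,\bar t\,q$, where $p,q$ are words, $t$ is a letter, $\bar t=1-t$ and $r\ge1$. In the corresponding class, let $A$ consist of the first $|p|$ and the last $|q|$ coordinates, so that $|A|=d-r-1$. Name the $r+5$ middle coordinates, in order,

$$x_1,\ z_1,\ y_0,\ y_1,\ \dots,\ y_r,\ z_2,\ x_2 .$$

Translate to obtain a class $W$ whose forbidden label on $A$ together with any $r+2$ middle coordinates is zero on $A$ and reads $10^r1$ in the middle. By (1), for a set $J$ of $r+1$ middle coordinates and another middle coordinate $i$,

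$$W(A\cup J;i)=1\iff i\text{ lies between two elements of }J. \tag{5}$$

Let $K$ consist of all coordinates but $z_1,z_2$. Put $S_1=A\cup\{y_0,\dots,y_{r-1}\}$, $S_2=A\cup\{y_1,\dots,y_r\}$, $x_1'=y_r$ and $x_2'=y_0$. Conditions (a) and (b) are instances of (5).

For (c), let $U$ be $d$-maximum with the same two projections as $W$. Applying (5) to $J=\{x_1,y_1,\dots,y_{r-1},x_2\}$ shows that the $(A\cup J)$-cube of $U$ contains $\boldsymbol e_{\{z_1,y_0,y_r,z_2\}}$. If $U$ also contained $\boldsymbol e_{\{z_1,z_2\}}$, then by Lemma 3(ii) it would contain $\boldsymbol e_{\{z_1,y_r,z_2\}}$ or $\boldsymbol e_{\{z_1,y_0,z_2\}}$. The first displays the forbidden label on $A\cup\{z_1,y_0,\dots,y_r\}\subseteq K+z_1$. The second displays the forbidden label on $A\cup\{y_0,\dots,y_r,z_2\}\subseteq K+z_2$. So (c) holds.

*Case 2: every occurring word has at most two runs.* Since $d+1\ge3$, an occurring word has the form $p\,t\,t\,q$. Project its class on $d+2$ coordinates. Let $S$ consist of the first $|p|$ and the last $|q|$ of them, and call the middle three $x_0,x_1,x_2$. Translate to obtain a class $V$ whose forbidden label on each $S+x_i+x_j$ is zero on $S$ and $11$ on $x_i,x_j$. By (1),

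$$V(S+x_i;x_j)=0\ \ (i\ne j),\qquad V(S-s+x_1+x_2;s)=1\ \ (s\in S). \tag{6}$$

Apply Lemma 9 to $x_1$, over the other $d+1$ coordinates and with $m=d+4$. If both $01$ and $10$ appeared among the words $w_T$, then by Lemma 7(iii) the occurring word $w_\emptyset$ would have at least three runs. So all the $w_T$ agree. Keep two copies, and name them $x_1$ and $z_1$ so that, for every $(d-1)$-set $T$ of the other coordinates,

$$z_1=1\text{ on the }(T+x_1)\text{-cube},\qquad x_1=0\text{ on the }(T+z_1)\text{-cube}. \tag{7}$$

In the same way replace $x_2$ by two copies $x_2,z_2$ over the other $d+2$ coordinates, satisfying the analogue of (7). Call the resulting class $W$.

Put $K=S\cup\{x_0,x_1,x_2\}$, $S_1=S_2=S$ and $x_1'=x_2'=x_0$. Since $z_i$ and $x_i$ are copies of the same coordinate, (6) and (7) give (a) and (b).

For (c), let $U$ be $d$-maximum with the same two projections as $W$, and consider its patterns on $S+z_1+z_2$. The cubes with directions $S+x_0$, $S+x_1$ and $S+x_2$ supply every pattern with $(z_1,z_2)\ne(1,1)$. For $s\in S$, the $(S-s+x_1+x_2)$-cube supplies every pattern with $s=z_1=z_2=1$, by (6) and (7). The forbidden label must therefore be zero on $S$ and $11$ on $z_1,z_2$. So (c) holds. ■

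**Theorem 13 (A strictly smaller mistake bound)** *For every $d\ge2$ and $n\ge d+16$ there is a $\gamma=\gamma(n,d)>0$ such that every $\mathcal F$ with $\mathrm{VC}(\mathcal F)\le d$ has a randomized strategy $Q$ with*

$$\hat M_{Q,\mathcal F}(n)\le\frac{D_n^d}{n}-\gamma .$$

**Proof.** As $d+2\le n-14$, Lemmas 11 and 12 contradict each other. So no uniform exchangeable class exists, and Lemma 5 applies. ■

The improvement requires a different strategy, and not merely a better analysis.

**Corollary 14** *Let $d\ge2$ and $n\ge d+16$. Suppose that $\mathcal F$ has an infinite domain and that its projections on finite sets are all $d$-maximum. Then*

$$\inf_Q\hat M_{Q,\mathcal F}(n)<\hat M_{Q_{\mathcal Grand},\mathcal F}(n)=D_n^d/n .$$

**Proof.** On $n$ distinct points the projection has $n\binom{n-1}{\le d-1}$ edges by Lemma 3(i), so its average load is $D_n^d$. By Theorem 2, every load then equals $D_n^d$. Given that the sample points are distinct, $Q_{\mathcal Grand}$ therefore errs with probability exactly $D_n^d/n$. Taking $P$ uniform on $N$ points and letting $N\to\infty$ proves the equality. The inequality is Theorem 13. ■

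## 5. Nearly extremal classes can be far from maximum

We now show that the equality case of Theorem 2 does not survive approximation. We start from a small class that fits in no $d$-maximum class, iterate it, and use the result to decorate the $d$-subsets of a large set.

**Lemma 15 (A seed class)** *For $d\ge2$ there is a class $B\subseteq\{0,1\}^{d+2}$ with $\boldsymbol0\in B$ and $\mathrm{VC}(B)\le d$ that is contained in no $d$-maximum class. Moreover, every non-zero member of $B$ has a neighbor in $B$ of smaller weight.*

**Proof.** From $\{0,1\}^{d+1}\times\{0,1\}$ remove the edge $\{(\boldsymbol1,0),(\boldsymbol1,1)\}$ and the star $\{(\boldsymbol u,1):\|\boldsymbol u\|_1\le1\}$. Let $B$ be what remains. An edge has been removed in every direction, so no $d+1$ coordinates are shattered. A member $(\boldsymbol u,1)$ has the neighbor $(\boldsymbol u,0)$ in $B$, and in a member $(\boldsymbol u,0)$ any 1 may be erased.

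By Lemma 3, the complement of a $d$-maximum class in this cube is connected and has $d+3$ members. The components of the removed set have only $2$ and $d+2$ members. ■

**Theorem 16 (Instability of the density bound)** *For every $d\ge2$ there is a $c>0$ such that, for all sufficiently large $n$, some $V\subseteq\{0,1\}^n$ with $\mathrm{VC}(V)=d$ satisfies:*

*(i) $|V|\ge\left(1-O(n^{-1/2})\right)\binom n{\le d}$;*

*(ii) $\operatorname{dens}(V)\ge D_n^d-O(n^{-3/2})$; and*

*(iii) $|V\cap U|\le n^{-c}\,|V|$ for every $d$-maximum $U\subseteq\{0,1\}^n$.*

*The implied constants depend only on $d$.*

**Proof.** Take $B$ from Lemma 15, and set

$$\beta=|B|,\qquad h=\left\lfloor\frac{\log_\beta n}{3d}\right\rfloor,\qquad q=\beta^h,\qquad L=hq^{d-1}.$$

*The decorations.* For each $\ell\in[L]$ and each sequence $\sigma$ of fewer than $h$ members of $B$, create a *block* $(\ell,\sigma)$ of $d+2$ *special* coordinates. Under the prefix order, the blocks form $L$ rooted trees. The number of special coordinates is $k\le(d+2)hq^d$, which is at most $\sqrt n$ for large $n$. Identify the remaining $m=n-k$ coordinates with $[m]$.

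A *leaf* of tree $\ell$ is a tuple $\lambda=(\ell,\boldsymbol b_1,\dots,\boldsymbol b_h)$ with all $\boldsymbol b_t\in B$. Let $\boldsymbol v_\lambda$ equal $\boldsymbol b_t$ on the block $(\ell,\boldsymbol b_1,\dots,\boldsymbol b_{t-1})$ for $t\in[h]$, and zero on all other blocks. Empty these blocks one bit at a time, starting with the deepest and staying within $B$ on each. This gives a chain $C_\lambda$ from $\boldsymbol v_\lambda$ down to $\boldsymbol0$. Let $H=\bigcup_\lambda C_\lambda$.

In a member of $H$, a 1 in some block determines the contents of that block's ancestors, and forces all incomparable blocks to vanish. So $H$ shatters no two coordinates from different blocks, and $\mathrm{VC}(H)\le d$. A non-zero member is determined by its deepest non-zero block and the contents of that block, so $|H|\le1+\beta k=O(\sqrt n)$.

*The class.* For each tree, partition $[m]$ into parts $X_\lambda$ indexed by its $q$ leaves, with sizes differing by at most 1. Under a random such partition, a given $d$-set lies inside a part with probability $(1-o(1))q^{1-d}$. Choosing the $L$ partitions independently, we can therefore arrange that at most an $e^{-h/2}$ fraction of the $d$-sets lie inside no $X_\lambda$.

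For $S\subseteq[m]$ put

$$T_S=\{\boldsymbol0\}\cup\bigcup_{\lambda:\,S\subseteq X_\lambda}C_\lambda .$$

Note that $T_S$ shrinks as $S$ grows. For $|S|=d$, assign to $S$ one leaf $\lambda$ with $S\subseteq X_\lambda$ and put $\boldsymbol v_S=\boldsymbol v_\lambda$. If there is no such leaf, put $\boldsymbol v_S=\boldsymbol0$. Define

$$V=\{(\boldsymbol e_S,\boldsymbol v):|S|<d,\ \boldsymbol v\in T_S\}\ \cup\ \{(\boldsymbol e_S,\boldsymbol v_S):|S|=d\}.$$

Since $|V|\ge\binom md$, part (i) holds.

*VC-dimension.* Suppose that $V$ shatters $I\cup J$, where $I\subseteq[m]$ and $J$ consists of special coordinates. Then $|I|\le d$, and $J$ is shattered by the members that equal 1 throughout $I$.

- If $|I|=d$, there is one such member, so $J=\emptyset$.
- If $I=\emptyset$, then $|J|\le\mathrm{VC}(H)\le d$.
- Otherwise $J$ is shattered by $T_{\{i\}}$ for $i\in I$. This is a union of chains with disjoint supports, one from each tree, so $|J|\le1$.

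Thus $\mathrm{VC}(V)\le d$. Equality follows from (i) and Sauer's Lemma.

*Density.* Count each edge at its heavier end. A member with $|S|=d$ has $d$ lighter neighbors, obtained by deleting an element of $S$. A member with $|S|=d-1$ has $d-1$ such neighbors, and one more along a chain unless $\boldsymbol v=\boldsymbol0$. Hence

$$d|V|-|E(V)|\le\binom m{d-1}+d\,|H|\binom m{\le d-2}.$$

Dividing by $|V|\ge\binom md$ gives $d-\operatorname{dens}(V)\le d/n+O(n^{-3/2})$. On the other hand,

$$d-D_n^d=\sum_{i<d}(d-i)\binom ni\Big/\binom n{\le d}=\frac dn+O(n^{-2}).$$

This proves (ii).

*Overlap with maximum classes.* Let $U$ be $d$-maximum. Its projection on each block is $d$-maximum, and so omits a member of $B$. In each tree, therefore, at most $(\beta-1)^h$ leaves $\lambda$ have $\boldsymbol v_\lambda$ as the special part of a member of $U$. For large $n$, each leaf is assigned to at most $\binom{\lceil m/q\rceil}d\le2q^{-d}\binom md$ sets. Adding the unassigned $d$-sets and all members with $|S|<d$, we obtain

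$$|V\cap U|\le\left(2h(1-1/\beta)^h+e^{-h/2}\right)\binom md+|H|\binom m{\le d-1}.$$

Since $h=\Theta(\log n)$ and the last term is $O(n^{d-1/2})$, part (iii) follows. ■

## 6. Conclusions and open problems

We have shown that the bound $D_n^d/n$ of [14], although exact for transductive prediction, is not the minimax risk under i.i.d. sampling when $d\ge2$ and $n\ge d+16$. We have also shown that, for every $d\ge2$, nearly extremal size and density do not force a class to overlap substantially with a $d$-maximum class.

Our proof of Theorem 13 uses compactness and Ramsey's theorem, and gives no useful estimate of $\gamma(n,d)$. The lower bound of [12] implies that the gain is $o(1/n)$ for fixed $d$. It is open whether it can be of order $1/n^2$, the order by which [14] improved on [9]. Theorem 16 points to one difficulty in making the argument quantitative: the level sets in Lemma 5 would then be only nearly extremal, and such sets need not be close to maximum classes.

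The constant 16 comes from two groups of seven copies and the $d+2$ coordinates of $K$, and we have not optimized it. For $d\ge2$, we do not know for which $n<d+16$ the bound $D_n^d/n$ is exactly minimax.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy, The one-inclusion graph algorithm is not always optimal. *Proceedings of the 36th Conference on Learning Theory*, 2023.

[2] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng, Regularization and optimal multiclass learning. *Proceedings of the 37th Conference on Learning Theory*, 2024.

[3] Z. Chase, B. Chornomaz, S. Hanneke, S. Moran, A. Yehudayoff, Dual VC dimension obstructs sample compression by embeddings. *Proceedings of the 37th Conference on Learning Theory*, 2024.

[4] S. Dughmi, Y.H. Kalayci, G. York, Is transductive learning equivalent to PAC learning? arXiv:2405.05190, 2024.

[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

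[6] S. Floyd, *On space-bounded learning and the Vapnik-Chervonenkis dimension*. PhD thesis, Technical report TR-89-061, International Computer Science Institute, Berkeley, 1989.

[7] B. Gärtner, E. Welzl, Vapnik-Chervonenkis dimension and (pseudo-)hyperplane arrangements. *Discrete & Computational Geometry*, **12** (1994) 399–432.

[8] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory (A)*, **69** (1995) 217–232.

[9] D. Haussler, N. Littlestone, M.K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, **115**(2) (1994).

[10] H. Johnson, dp-rank and forbidden configurations. *Notre Dame Journal of Formal Logic*, **54** (2013).

[11] D. Kuzmin, M.K. Warmuth, Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, **8** (2007) 2047–2081.

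[12] Y. Li, P.M. Long, A. Srinivasan, The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, **47**(3) (2001) 1257–1261.

[13] A.A. Razborov, Flag algebras. *Journal of Symbolic Logic*, **72** (2007) 1239–1282.

[14] B.I.P. Rubinstein, P.L. Bartlett, J.H. Rubinstein, Shifting: one-inclusion mistake bounds and sample compression. Technical Report UCB/EECS-2007-86, University of California, Berkeley, 2007.

[15] J.H. Rubinstein, B.I.P. Rubinstein, P.L. Bartlett, Bounding embeddings of VC classes into maximum classes. arXiv:1401.7388, 2014.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
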